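\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\mean}{\mathbb{E}}
\newcommand{\ind}{{\bf 1}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\form}{\mathcal{E}}
\newcommand{\gen}{\mathcal{L}}
\newcommand{\down}{\mathcal{D}}
\newcommand{\mass}{\mathbf{M}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Sampling Ising ferromagnets in time subquadratic\\ in the number of edges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At a fixed temperature and a fixed positive magnetic field, the ferromagnetic
Ising model can be sampled in nearly linear time. Without a field, the best
known running time that covers all graphs and temperatures is quadratic. Here
it is shown that Glauber dynamics for the random cluster form of the model,
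started with every edge open, comes within total variation distance $\epsilon$
of stationarity in $O(m^{19/10}\log^4(m/\epsilon))$ steps. This holds for every
graph with $m$ edges and all positive couplings, with an absolute constant. On
each graph the exponent drops to $3/2$ outside a small set of temperatures.
When the couplings are at least a positive constant and the fields are
nonnegative, this gives an approximate sampler for graphs with $n$ nodes that
runs in time $\widetilde O(m+n^{19/10})$. The proof adds a weak field and then
removes it. The time needed for the removal is controlled by the number of
edges that the field opens.
\end{abstract}

\section{Introduction}

Most methods for drawing from the Ising model run a Markov chain, and such a
method carries a guarantee only when the number of steps can be bounded in
advance. For ferromagnets, Jerrum and Sinclair~\cite{js} obtained polynomial
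time algorithms on every graph and at every temperature by applying canonical
paths to the subgraphs world. Guo and Jerrum~\cite{gj} later carried these
paths over to the random cluster model, whose draws convert directly into
spins.

Huber and Law~\cite{hl} accounted for part of this success with a reduction.
After nodes and edges are added, the subgraphs world in a positive field
becomes a distribution on matchings, and the subgraphs world in zero field
becomes a distribution on perfect matchings. The strength $\mu$ of the field
governs the cost. Their mixing bound for a graph with $m$ edges has order
$m^3\mu^{-4}$, and their deterministic algorithm needs $\mu$ bounded away
from~$0$.

The gap between the two cases has persisted. Matchings with fixed
weights~\cite{my}, and the Ising model with fixed temperature and fixed
positive field~\cite{cz}, can now be sampled in nearly linear time. In zero
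field this is known in the tree uniqueness regime~\cite{miao}. For an arbitrary
fixed temperature, the best bound so far is the $\widetilde O(n^2)$ running
time of Feng, Guo and Zhang~\cite{fgz} for graphs with $n$ nodes. They first
reduce to $\widetilde O(n)$ edges and then run Glauber dynamics for the random
cluster model.

This paper goes below the quadratic bound. The results are the following.
\begin{itemize}
\item For every graph and all positive couplings, Glauber dynamics for the
  random cluster form of the Ising model, started with all edges open, is
  within $\epsilon$ of stationarity after $O(m^{19/10}\log^4(m/\epsilon))$
  steps (Theorem~\ref{THM:all}).
\item Multiply the couplings by $\beta$, and let $1/m\le\eta\le1$. From the
  same starting state, $O(\eta^{-1/2}m^{3/2}\log^3(m/\epsilon))$ steps suffice
  unless $\ln\beta$ lies in a set of Lebesgue measure at most $\eta$. This set
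  depends on the graph and the couplings (Theorem~\ref{THM:most}).
\item Spins with arbitrary nonnegative fields can be sampled to within
  $\epsilon$ in time $\widetilde O(m^{19/10})$. If the couplings are at least a
  positive constant, time $\widetilde O(m+n^{19/10})$ suffices
  (Theorem~\ref{THM:sampler}).
\end{itemize}
Throughout, $\widetilde O$ hides powers of $\log(m/\epsilon)$. The mixing
bounds concern one starting state, which is all that a sampler needs. They are
not claimed for the worst starting state.

As in~\cite{hl}, the starting point is to enlarge the graph. One new node is
added, joined to the others by edges of a small weight $\mu$. The enlarged
graph appears only in the analysis, which has three steps. First, the chain on
the enlarged graph converges in about $1/\mu$ sweeps of $m$ updates each.
Second, the field can be taken away in a number of sweeps that is roughly the
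number of edges it had opened. This works because all the canonical paths
needed to change the field begin at the new node, so together they have bounded
congestion. Third, on every graph the field opens at most about $m\mu^{1/8}$
edges.

Several ideas come from earlier work. The lifting of canonical paths to random
clusters is from~\cite{gj}. Combining monotonicity with a bound on a covariance
by a Dirichlet form is the method of~\cite{fgz}, which is the closest earlier
result. Increasing densities are used as in Peres and Winkler~\cite{pw}, and
Feng and Yang~\cite{fy} also analyze Glauber dynamics by a monotone comparison
with another process. The removal of the field uses Jarzynski's
identity~\cite{jar}. The third step ends with the argument of Aizenman, Kesten
and Newman~\cite{akn}, which Hutchcroft~\cite{hut} applied to the Ising model
by conditioning on even subgraphs. On amenable transitive graphs a qualitative
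form of that step follows from Raoufi's theorem~\cite{rao}, and for the
critical model on $\mathbb{Z}^3$ polynomial bounds on the response to a field
appear in~\cite{onearm}.

Section~\ref{SEC:models} sets up the models and the chain.
Section~\ref{SEC:paths} contains the canonical paths estimate.
Section~\ref{SEC:add} adds the field and Section~\ref{SEC:remove} removes it.
Section~\ref{SEC:static} bounds the number of edges opened by the field, and
Section~\ref{SEC:consequences} derives the results listed above. The appendix
deals with dense graphs.

\section{The models}
\label{SEC:models}

Graphs are finite and may have parallel edges but no loops. The input graph
$G=(V,E)$ has $n$ nodes and $m\ge1$ edges. It has no isolated nodes, so
$n\le 2m$. The mean of a function $f$ under a distribution $\pi$ is written
$\pi(f)$, and $\oplus$ denotes symmetric difference. The letter $c$ stands for
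absolute constants, which may change from line to line.

\paragraph{The Ising model}
Each edge $e$ has a coupling $J(e)\in(0,\infty)$. A spin configuration
$\sigma\in\{-1,1\}^V$ has probability proportional to
$\exp(\sum_{e=\{i,j\}}J(e)\sigma_i\sigma_j)$. Nonnegative fields are the same
as couplings to one extra node whose spin is conditioned to be $1$. By symmetry
this conditioning is trivial to impose, so it is enough to treat zero field.

\paragraph{The subgraphs world}
Put $\lambda(e)=\tanh J(e)$. For $W\subseteq E$, let
$w(W)=\prod_{e\in W}\lambda(e)$, and let $\partial W$ be the set of nodes of
odd degree in $W$. Set
\[
Z(A)=\sum_{W:\,\partial W=A}w(W),\qquad Z=Z(\emptyset).
\]
A subgraphs world draw $X$ has $\partial X=\emptyset$ and probability $w(X)/Z$.
The high temperature expansion says that the mean of $\prod_{i\in A}\sigma_i$
is $Z(A)/Z$.

\paragraph{Random clusters}
A configuration is a set $\omega\subseteq E$ of {\em open} edges. Write
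$\omega(e)$ for the indicator that $e$ is open, and $N(\omega)$ for the number
of open edges. If $d(\omega)$ is the dimension of the cycle space of $\omega$,
the random cluster distribution is
\[
\pi(\omega)=\frac{2^{d(\omega)}}{Z}\prod_{e\in\omega}\lambda(e)
            \prod_{e\notin\omega}(1-\lambda(e)).
\]
Let $B$ contain each edge $e$ independently with probability $\lambda(e)$. For
any nodes $a,b$ and any function $f$,
\begin{equation}
\label{EQN:lift}
\frac1Z\sum_{W:\,\partial W=\{a\}\oplus\{b\}}w(W)\,\mean f(W\cup B)
 =\pi\bigl(f\,\ind(a\leftrightarrow b)\bigr),
\end{equation}
where $a\leftrightarrow b$ means that an open path joins $a$ to $b$. Indeed,
$w(W)\prob(W\cup B=\omega)$ takes the same value for all $W\subseteq\omega$.
The number of such $W$ with the required boundary is $2^{d(\omega)}$ if
$a\leftrightarrow b$, and is $0$ otherwise.

Taking $a=b$ gives the coupling of Grimmett and Janson~\cite{grj}: the set
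$\omega=X\cup B$ has law $\pi$, and given $\omega$, the set $X$ is uniform
among its even subgraphs. Taking $f=1$ gives $Z(\{a\}\oplus\{b\})\le Z$.

Let $\kappa(e)=\lambda(e)/(1+\lambda(e))$. In the coupling of Edwards and
Sokal~\cite{es}, independent uniform signs on the components of $\omega$ form a
draw $\sigma$ from the Ising model. Given $\sigma$, the edges are independent
and
\begin{equation}
\label{EQN:es}
\prob(\omega(e)=1\mid\sigma)=\kappa(e)(1+\sigma_i\sigma_j)
\qquad\text{for }e=\{i,j\}.
\end{equation}

\subsection{The Markov chain}

Let $q_e(\omega)$ be the probability under $\pi$ that $e$ is open, given the
other edges. It equals $2\kappa(e)$ if the endpoints of $e$ are joined in
$\omega\setminus e$, and $\lambda(e)$ otherwise. So $q_e$ is increasing and
$\lambda(e)\le q_e\le2\lambda(e)$. Define
\begin{gather*}
K_ef(\omega)=q_e f(\omega\cup e)+(1-q_e)f(\omega\setminus e),\qquad
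\nabla_ef(\omega)=f(\omega\cup e)-f(\omega\setminus e),\\
D_ef=q_e(1-q_e)\nabla_ef,\qquad \form(f)=\sum_e\pi(D_ef).
\end{gather*}
One step of {\em Glauber dynamics} applies $K_e$ for a uniformly chosen edge
$e$. The continuous time chain has generator $\gen=\sum_e(K_e-I)$ and semigroup
$P_t$, so a unit of time is one sweep. The state with all edges open is
written~$\top$.

The following standard facts will be used (see~\cite{grim}). By the FKG
inequality, increasing functions have nonnegative covariance under $\pi$. Hence
a distribution with an increasing density stochastically dominates $\pi$, and
$\pi$ increases stochastically when edges are added or weights are raised.
Since $q_e$ is increasing, $K_e$ and $P_t$ preserve increasing functions. By
reversibility they act on densities just as they act on functions. So the chain
started at $\top$ always has an increasing density with respect to $\pi$.

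Two identities follow by conditioning on all edges but one. First,
\begin{equation}
\label{EQN:local}
\cov(f,\zeta)=\pi(D_ef\,\nabla_e\zeta)\qquad
\text{whenever $K_e\zeta$ is constant.}
\end{equation}
Second, at a moment when the continuous time chain has density $\rho$, the mean
of $N$ changes at rate
\begin{equation}
\label{EQN:drift}
\pi(\rho\,\gen N)=-\form(\rho).
\end{equation}

\section{Canonical paths from a single node}
\label{SEC:paths}

Let $\deg_\omega(r)$ be the number of open edges at a node $r$. The point of
the next lemma is that its constant does not depend on how many edges meet $r$.

\begin{lem}
\label{LEM:root}
Let $r$ be a node of any graph, and let $I_{r,e}$ be the indicator that $r$ is
joined in $\omega\setminus e$ to an endpoint of $e$. Then every increasing $f$
satisfies
\[
\cov(f,\deg_\omega(r))\le5\sum_e\pi(I_{r,e}D_ef)\le5\,\form(f).
\]
\end{lem}

\begin{proof}
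Let $\bar f(W)=\mean f(W\cup B)$, which is increasing in $W$. The first step is
to pass from $\omega$ to $X$. Let $\chi_e$ be the indicator that the endpoints
of $e$ are joined in $\omega\setminus e$. Then
$\prob(e\in X\mid\omega)=\omega(e)\chi_e/2$, which is increasing. Hence
\[
\cov(\bar f(X),\ind(e\in X))=\cov(f,\omega(e)\chi_e/2)\ge0.
\]
The function $\zeta=\omega(e)-(1-\lambda(e))\omega(e)\chi_e/2$ has
$K_e\zeta=\lambda(e)$ and $\nabla_e\zeta\le1$. Applying (\ref{EQN:local}) and
summing over the edges at $r$ gives
\begin{equation}
\label{EQN:toX}
\cov(f,\deg_\omega(r))\le\sum_{e\ni r}\pi(D_ef)+\cov(\bar f(X),\deg_X(r)).
\end{equation}

Now let $Y$ be an independent copy of $X$. At each node other than $r$, pair up
the edges of the even subgraph $X\oplus Y$. This splits $X\oplus Y$ into closed
trails that avoid $r$ and {\em excursions}, which meet $r$ only at their two
ends. Give each excursion a direction. Make all of these choices by a rule that
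depends only on $X\oplus Y$.

An excursion $\gamma$ contributes $2$, $0$ or $-2$ to $\deg_X(r)-\deg_Y(r)$.
Call it {\em positive} in the first case. Replacing $(X,Y)$ by
$(X\oplus\gamma,Y\oplus\gamma)$ preserves $X\oplus Y$ and $w(X)w(Y)$, and
negates the contribution of $\gamma$. Therefore
\[
\cov(\bar f(X),\deg_X(r))=\mean\bigl[\bar f(X)(\deg_X(r)-\deg_Y(r))\bigr]
=2\,\mean\sum_{\gamma\text{ positive}}
   \bigl[\bar f(X)-\bar f(X\oplus\gamma)\bigr].
\]

Write $\gamma=(e_1,e_2,\ldots)$ and pass from $X$ to $X\oplus\gamma$ one edge
at a time. Steps that add an edge do not decrease $\bar f$, so they can be
dropped from an upper bound. Consider a step that removes $e=e_k\in X$,
traversed from node $i$ to node $j$. Put
\[
W=X\oplus\{e_1,\ldots,e_k\},\qquad W'=Y\oplus\{e_1,\ldots,e_{k-1}\}.
\]
Neither set contains $e$, and
\[
\partial W=\{r\}\oplus\{j\},\qquad \partial W'=\{r\}\oplus\{i\},\qquad
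w(X)w(Y)=\lambda(e)w(W)w(W').
\]
The triple $(e,W,W')$ determines $X\oplus Y=W\oplus W'\oplus\{e\}$, then
$\gamma$ and $k$, and then $X$ and $Y$. So $\cov(\bar f(X),\deg_X(r))$ is at
most
\[
2\sum_e\lambda(e)\sum_{(i,j)}\frac{Z(\{r\}\oplus\{i\})}{Z}
 \sum_{\substack{W\not\ni e\\ \partial W=\{r\}\oplus\{j\}}}
 \frac{w(W)}{Z}\bigl[\bar f(W\cup e)-\bar f(W)\bigr],
\]
where $(i,j)$ runs over the two directions of $e$. The first ratio is at most
$1$. By (\ref{EQN:lift}), applied to $(1-\omega(e))\nabla_ef$, the inner sum is
\[
\pi\bigl((1-\omega(e))\nabla_ef\,\ind(r\leftrightarrow j)\bigr)
\le\pi\bigl((1-q_e)\nabla_ef\,I_{r,e}\bigr).
\]
Since $\lambda(e)\le q_e$, the total is at most $4\sum_e\pi(I_{r,e}D_ef)$.
Together with (\ref{EQN:toX}) this proves the lemma.
\end{proof}

Summing over $r$ gives $\cov(f,N)\le(5n/2)\form(f)$. By (\ref{EQN:drift}), the
excess number of open edges then decays on a time scale of $n$ sweeps. This is
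a quadratic bound of the kind found in~\cite{fgz}, and the rest of the paper
improves on it.

\section{Reduction to a model with a field}
\label{SEC:add}

Form $G^+$ from $G$ by adding a node $g$ and joining it to each $i\in V$ by
$\deg_G(i)$ parallel edges. Call the new edges {\em field edges}, and let $F$
be the set of them, so that $\#F=2m$. Give each the weight
$\lambda=\mu\in(0,1/2]$.

Let $\pi_\mu$ and $\gen_\mu$ be the random cluster distribution and the
generator on $G^+$. On this graph $N=N_E+N_F$, where the two terms count open
edges in $E$ and in $F$. Note that $\pi_\mu(N_F)\le4m\mu$, and that $\pi_\mu$
conditioned on $N_F=0$ is $\pi$. A function of configurations of $G$ is
regarded as a function on $G^+$ that ignores $F$. The symbols $\pi$, $\gen$ and
$P_t$ continue to refer to $G$.

The field can only push the chain upward, even when it varies with time.

\begin{lem}
\label{LEM:compare}
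Let $\mu(t)$ be continuous, and let $u_t$ solve
$\partial_tu_t=\gen_{\mu(t)}u_t$. If $u_0\le v$ for a decreasing function $v$
on $G$, then $u_t\le P_tv$ for all $t\ge0$.
\end{lem}

\begin{proof}
The function $v_t=P_tv$ is decreasing. For $e\in E$, the conditional
probability $q_e^+$ in $G^+$ is at least $q_e$. So
\[
\partial_tv_t-\gen_{\mu(t)}v_t=\sum_{e\in E}(q_e-q_e^+)\nabla_ev_t\ge0.
\]
Thus $v_t-u_t$ starts out nonnegative and solves the equation of a Markov chain
with a nonnegative source term. It therefore stays nonnegative.
\end{proof}

\begin{lem}
\label{LEM:field}
For $0<\alpha\le1/2$ there is a time $t_1\le c\mu^{-1}\ln^2(2m/\alpha)$ at
which the continuous time chain on $G^+$, started at $\top$, is within total
variation distance $\alpha$ of $\pi_\mu$.
\end{lem}

\begin{proof}
In this proof all covariances and forms refer to $\pi_\mu$. The main step is to
show that every increasing probability density $\rho$ and every $L>0$ satisfy
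\begin{equation}
\label{EQN:field}
\cov(\rho,N)\le\Bigl(\frac7\mu+\frac{5L}2\Bigr)\form(\rho)+5m^2e^{-\mu L}.
\end{equation}
Let $U$ be the set of nodes joined to $g$ by open paths, including $g$. Let
$\mathcal U$ consist of $U$ together with the states of all edges touching $U$.
Given $\mathcal U$, the other edges form a random cluster draw on $G^+-U$. Use
the decomposition
\[
\cov(\rho,N)=\cov(\rho,\mean[N\mid\mathcal U])
             +\mean\cov(\rho,N\mid\mathcal U).
\]

Consider the first term. Let $z_e$ be the indicator that $e$ is open and
touches $U$. Then $\mean[N\mid\mathcal U]=N_F+\sum_{e\in E}z_e+R$, where $R$ is
the mean number of open edges on $G^+-U$. The function $R$ is decreasing, so
$\cov(\rho,R)\le0$.

Put $a_i=\ind(i\in U)$. For an edge $e=\{i,j\}$ of $G^+$, let
$\zeta=z_e-\kappa(e)(a_i+a_j)$. According as $0$, $1$ or $2$ endpoints of $e$
are joined to $g$ in $\omega\setminus e$, the value of $K_e\zeta$ is
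\[
0,\qquad \lambda(e)-\kappa(e)(1+\lambda(e)),\qquad 2\kappa(e)-2\kappa(e).
\]
All three vanish, and $0\le\nabla_e\zeta\le1$. So (\ref{EQN:local}) gives
$0\le\cov(\rho,\zeta)\le\pi_\mu(D_e\rho)$. Sum the lower bound over $F$ and the
upper bound over $E$. Since $\kappa(e)\le1/2$ and $\cov(\rho,a_i)\ge0$, this
yields
\begin{align*}
\frac\mu{1+\mu}\sum_{i\in V}\deg_G(i)\cov(\rho,a_i)&\le\cov(\rho,N_F),\\
\sum_{e\in E}\cov(\rho,z_e)&\le\form(\rho)
   +\frac12\sum_{i\in V}\deg_G(i)\cov(\rho,a_i).
\end{align*}
Lemma~\ref{LEM:root} with $r=g$ gives $\cov(\rho,N_F)\le5\form(\rho)$. Hence the
first term is at most $(6+15/(4\mu))\form(\rho)\le(7/\mu)\form(\rho)$.

For the second term, apply Lemma~\ref{LEM:root} on $G^+-U$ and sum over all of
its nodes. Let $V_e$ be the set of nodes joined to an endpoint of $e$ by open
edges of $E\setminus e$. Let $H_e$ be the event that all field edges at $V_e$
are closed, which is the event that $e$ does not touch $U$. Neither $V_e$ nor
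$H_e$ depends on $\omega(e)$. Then
\[
\mean\cov(\rho,N\mid\mathcal U)\le\frac52\sum_{e\in E}
   \pi_\mu\bigl(\#V_e\,\ind(H_e)\,D_e\rho\bigr).
\]
Configurations with $\#V_e\le L$ contribute at most $(5L/2)\form(\rho)$. For
the others, use $\#V_e\le2m$ and $D_e\rho\le K_e\rho$. Their contribution to
the term for $e$ is at most $2m$ times the probability of
$H_e\cap\{\#V_e>L\}$ under the distribution $\rho\pi_\mu$. Because $\rho$ is
increasing, under this distribution each field edge is open with probability at
least $\mu$ given all other edges. The set $V_e$ does not depend on the field
edges, so the probability in question is at most $e^{-\mu L}$. This proves
(\ref{EQN:field}).

Now take $L=\mu^{-1}\ln(10m^2/\alpha)$ and $\tau=7/\mu+5L/2$. Let $\rho_t$ be
the density of the chain, and let $y(t)=\cov(\rho_t,N)$ be its excess number of
open edges. By (\ref{EQN:drift}) and (\ref{EQN:field}),
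$y'\le-(y-\alpha/2)/\tau$. Also $y(0)\le3m$, so $y(t_1)\le\alpha$ at
$t_1=\tau\ln(6m/\alpha)$. The law of the chain dominates $\pi_\mu$, and under a
monotone coupling the two configurations differ with probability at most
$y(t_1)$.
\end{proof}

\section{Removing the field}
\label{SEC:remove}

The next lemma shows that the chain on $G$, started from a draw of $\pi_\mu$,
soon gives a decreasing event a fixed fraction of its stationary probability.
The time required is proportional to a difference between mean numbers of open
edges.

\begin{lem}
\label{LEM:remove}
Let $1/(8m)\le\mu\le1/2$ and $\theta>0$. There is a time
$t_2\le\theta^{-1}\ln(8m)$ such that every nonempty decreasing event $\down$
for $G$ satisfies
\[
\pi_\mu(P_{t_2}\ind_\down)\ge\frac12\,\pi(\down)
  \exp\bigl(-5\theta\,[\pi_\mu(N)-\pi(N\mid\down)]\bigr).
\]
\end{lem}

\begin{proof}
Let $\mu(t)$ rise from $1/(8m)$ to $\mu$ in such a way that
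$\ln[\mu(t)/(1-\mu(t))]$ grows at rate $\theta$. Let $t_2$ be the time this
takes, which is at most $\theta^{-1}\ln(8m)$. Write $\pi_t$, $\gen_t$ and
$\form_t$ for the objects on $G^+$ with field $\mu(t)$. Then
\[
\partial_t\pi_t=\psi_t\pi_t,\qquad\text{where }\psi_t=\theta(N_F-\pi_t(N_F)).
\]
Let $u_t$ solve $\partial_tu_t=\gen_tu_t$ with $u_0=\ind_\down\ind(N_F=0)$, and
put $z(t)=\pi_t(u_t)$. At time $0$ the mean of $N_F$ is at most $1/2$, so
$z(0)\ge\pi(\down)/2$. By Lemma~\ref{LEM:compare},
$z(t_2)\le\pi_\mu(P_{t_2}\ind_\down)$. It remains to bound $z(t_2)/z(0)$.

Let $(\omega_t)$ be the Markov chain with generators $\gen_t$ and initial law
$u_0\pi_0/z(0)$, and let $\nu_t$ be the law of $\omega_t$. By reversibility,
the measure $\xi_t=u_t\pi_t$ satisfies
$\partial_t\xi_t=\xi_t\gen_t+\psi_t\xi_t$. The Feynman--Kac formula and Jensen's
inequality give
\begin{equation}
\label{EQN:jensen}
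\frac{z(t_2)}{z(0)}=\mean\exp\int_0^{t_2}\psi_t(\omega_t)\,dt
\ge\exp\Bigl(-\theta\int_0^{t_2}[\pi_t(N_F)-\nu_t(N_F)]\,dt\Bigr).
\end{equation}

The density $\rho_t=\nu_t/\pi_t$ solves
$\partial_t\rho_t=\gen_t\rho_t-\psi_t\rho_t$, and $\rho_0$ is decreasing. For
small $h>0$, the Euler step $\rho\mapsto(1-h\psi_t)(I+h\gen_t)\rho$ preserves
nonnegative decreasing functions. Indeed, $I+h\gen_t$ is an average of $I$ and
the $K_e$, and $1-h\psi_t$ is positive and decreasing. Letting $h\to0$ shows
that every $\rho_t$ is decreasing.

So Lemma~\ref{LEM:root} applies to $f=-\rho_t$ and $r=g$. Together with
(\ref{EQN:drift}) it gives
\[
\pi_t(N_F)-\nu_t(N_F)=\cov_{\pi_t}(-\rho_t,N_F)
 \le5\,\form_t(-\rho_t)=5\,\frac{d}{dt}\nu_t(N).
\]
The integral on the right of (\ref{EQN:jensen}) is therefore at most
$5[\nu_{t_2}(N)-\nu_0(N)]$. Finally, $\nu_0(N)=\pi(N\mid\down)$, and
$\nu_{t_2}(N)\le\pi_\mu(N)$ by the FKG inequality.
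\end{proof}

To handle rare events $\down$, one more distribution is needed. For $\delta>0$,
let $\pi^\delta$ be proportional to $e^{-\delta N}\pi$. This is the random
cluster distribution on $G$ with every ratio $\lambda(e)/(1-\lambda(e))$
multiplied by $e^{-\delta}$. Define
\[
\Delta(\mu,\delta)=\pi_\mu(N)-\pi^\delta(N)\ge0.
\]
The following theorem reduces convergence of the chain to a bound on this
equilibrium quantity.

\begin{thm}
\label{THM:general}
Let $1/(8m)\le\mu\le1/2$, $\delta>0$ and $0<\epsilon\le1/2$. Glauber dynamics
on $G$ started at $\top$ is within total variation distance $\epsilon$ of $\pi$
after $k$ steps, for every
\[
k\ge c\,m\Bigl(\frac1\mu+\frac1\delta+\Delta(\mu,\delta)\Bigr)
   \ln^3(2m/\epsilon).
\]
\end{thm}

\begin{proof}
Put $\alpha=\epsilon/32$. The mean $\pi^s(N)$ decreases in $s$, so by Jensen's
inequality any nonempty event $\down$ satisfies
\[
\pi(\down)e^{-\delta\pi(N\mid\down)}\le\pi(e^{-\delta N})
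=\exp\Bigl(-\int_0^\delta\pi^s(N)\,ds\Bigr)\le e^{-\delta\pi^\delta(N)}.
\]
If $\pi(\down)\ge\alpha$, it follows that
\[
\pi_\mu(N)-\pi(N\mid\down)\le\Lambda,\qquad\text{where }
\Lambda=\Delta(\mu,\delta)+\delta^{-1}\ln(1/\alpha).
\]
Apply Lemma~\ref{LEM:remove} with $\theta=1/(10\Lambda)$. For decreasing
$\down$ with $\pi(\down)\ge\alpha$ it gives
$\pi_\mu(P_{t_2}\ind_\down)\ge\pi(\down)/4$. So
$\pi_\mu(P_{t_2}\ind_\down)\ge\pi(\down)/4-\alpha$ for every decreasing
$\down$.

Take $t_1$ from Lemma~\ref{LEM:field} and let $t_*=t_1+t_2$. Apply
Lemma~\ref{LEM:compare} with constant field and $u_0=v=P_{t_2}\ind_\down$.
Combined with Lemma~\ref{LEM:field}, it gives
\[
P_{t_*}\ind_\down(\top)\ge\pi_\mu(v)-\alpha\ge\pi(\down)/4-2\alpha.
\]
Integrating over level sets, $P_{t_*}u(\top)\ge\pi(u)/4-2\alpha$ for every
decreasing $u$ with values in $[0,1]$. For increasing $f$ with values in
$[0,1]$, the choice $u=f(\top)-f$ turns this into
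\[
P_{t_*}f(\top)-\pi(f)\le\tfrac34\,[f(\top)-\pi(f)]+2\alpha.
\]
The function $P_{t_*}f$ is of the same kind and has the same mean, so the
inequality can be iterated. Let $j$ be the least integer with
$(3/4)^j\le\epsilon/4$, and let $t=jt_*$. Then
\[
P_tf(\top)-\pi(f)\le(3/4)^j+8\alpha\le\epsilon/2,
\]
and $t\le c\,(1/\mu+1/\delta+\Delta(\mu,\delta))\ln^3(2m/\epsilon)$.

It remains to pass to discrete time. For an increasing event $A$, let $b_k$ be
its probability after $k$ steps from $\top$, minus $\pi(A)$. By monotonicity,
$b_k$ is nonnegative and nonincreasing in $k$. The continuous time chain makes
at most $2mt$ steps by time $t$ with probability at least $1/2$. Hence
$b_k\le\epsilon$ for $k\ge2mt$. The density after $k$ steps is increasing, so
the total variation distance is attained on an increasing event.
\end{proof}

\section{The number of edges opened by a field}
\label{SEC:static}

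The goal of this section is the following bound, which holds uniformly over
graphs and couplings.

\begin{thm}
\label{THM:static}
For $0<\mu\le1/2$,
\[
\pi_\mu(N_E)-\pi(N)\le48\,m\,(\mu\ln4m)^{1/8}.
\]
\end{thm}

Throughout the section the graph is $G^+$ and $\sigma_g=1$. The node $g$ is
left out of every boundary $\partial W$, since its parity is determined by the
others. With this convention the mean of $\prod_{i\in A}\sigma_i$ is $Z(A)/Z$
for all $A\subseteq V$.

\paragraph{Two copies of the subgraphs world}
For $A,A'\subseteq V$, define a measure $\mass^{A,A'}$ on triples of edge sets
$(X,Y,T)$ with $\partial X=A$, $\partial Y=A'$ and $X\cup Y\subseteq T$. A
triple has mass
\begin{equation}
\label{EQN:mass}
\frac1{Z^2}\prod_{e\in X\oplus Y}\lambda(e)
 \prod_{e\in T\setminus(X\oplus Y)}\lambda(e)^2
 \prod_{e\notin T}(1-\lambda(e)^2).
\end{equation}
In other words, $(X,Y)$ has mass $w(X)w(Y)/Z^2$ and $T=X\cup Y\cup B'$, where
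$B'$ contains each edge independently with probability $\lambda(e)^2$. The
total mass is $Z(A)Z(A')/Z^2\le1$. The set $T$ is the trace of a double random
current (see~\cite{kla}).

Abbreviate $\mass^{A,\emptyset}$ to $\mass^A$. A {\em cluster} is a component
of $(V,T\cap E)$, and $C_i$ is the cluster of node $i$. A cluster is
{\em rooted} if $T$ contains a field edge at one of its nodes.

Part (a) below is the switching lemma of~\cite{ghs}. Part (b) is the usual
conditioning on a cluster, as used for instance in~\cite{dct}.

\begin{lem}
\label{LEM:switch}
(a) Let $H$ be an event that depends only on $T$ and implies that $T$ joins the
nodes $a$ and $b$ of $G^+$. Put $S=(\{a\}\oplus\{b\})\setminus\{g\}$. Then
$\mass^{A,A'}(H)=\mass^{A\oplus S,A'\oplus S}(H)$.

(b) Let $A\subseteq C\subseteq V$ and $i\in V\setminus C$, and let $b_C(i)$ be
the mean of $\sigma_i$ on $G^+-C$. Let $H$ be an event that depends only on the
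edges touching $C$ and implies that $C$ is a cluster. Then
\[
\mass^{A\cup\{i\}}(H)=b_C(i)\,\mass^A(H),\qquad
\mass^A(H,\ C_i\text{ rooted})=b_C(i)^2\,\mass^A(H).
\]
\end{lem}

\begin{proof}
For (a), choose a path in $T$ from $a$ to $b$ as a function of $T$. Add it
modulo $2$ to both $X$ and $Y$. This is a bijection that preserves
(\ref{EQN:mass}).

For (b), note that on $H$ no edge of $T$ runs between $C$ and $V\setminus C$.
So the parity conditions and the product (\ref{EQN:mass}) both split into a
part on the edges touching $C$ and a part on $G^+-C$. Let $\mass_C$ denote the
measures on $G^+-C$. The quantities $\mass^A(H)$, $\mass^{A\cup\{i\}}(H)$ and
$\mass^A(H,\ C_i\text{ rooted})$ equal a common factor times, respectively, the
total mass of $\mass_C^\emptyset$, the total mass of $\mass_C^{\{i\}}$, and
$\mass_C^\emptyset(T\text{ joins $i$ to $g$})$. The first two numbers are $1$
and $b_C(i)$. By (a), the third is the total mass of $\mass_C^{\{i\},\{i\}}$,
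which is $b_C(i)^2$.
\end{proof}

\paragraph{Reduction to edges between rooted clusters}
For $e=\{i,j\}\in E$, let
\[
p(e)=\mass^\emptyset(C_i\ne C_j\text{ and both are rooted}).
\]
The effect of the field on $e$ is expressed by configurations in which $i$ and
$j$ have odd degree in $X$. Two uses of the Cauchy--Schwarz inequality remove
these odd nodes.

\begin{lem}
\label{LEM:fourth}
For every $e\in E$, $\ \cov_{\pi_\mu}(\omega(e),N_F)\le2\lambda(e)\,p(e)^{1/4}$.
\end{lem}

\begin{proof}
Let $e=\{i,j\}$, and let $s$ be a field edge at the node $k$. By
(\ref{EQN:es}),
\[
\cov(\omega(e),\omega(s))=\kappa(e)\kappa(s)\cov(\sigma_i\sigma_j,\sigma_k).
\]
The last covariance is the total mass of $\mass^{\{i,j\}\oplus\{k\}}$ minus the
total mass of $\mass^{\{k\},\{i,j\}}$. Under the second measure $T$ always
joins $i$ to $j$, possibly through $g$. So Lemma~\ref{LEM:switch}(a) gives
\[
\cov(\sigma_i\sigma_j,\sigma_k)
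=\mass^{\{i,j\}\oplus\{k\}}(T\text{ does not join $i$ to $j$}).
\]
On this event $C_i\ne C_j$, and one of the two is not rooted. A cluster that is
not rooted contains an even number of nodes of $\partial X$, so this cluster
contains $k$.

Now add $s$ to $X$ and to $T$. The mass is multiplied by
$\mu/(1-\mu^2)\ge\kappa(s)$, and $\partial X$ becomes $\{i,j\}$. In the new
triple, $s$ is the only field edge of $T$ at one of $C_i$ and $C_j$. So each
new triple arises from at most two choices of $s$. Summing over $s$ gives
\[
\cov(\omega(e),N_F)\le2\lambda(e)\,x,\qquad\text{where }
x=\mass^{\{i,j\}}(C_i\ne C_j).
\]

It remains to show that $x^4\le p(e)$. Let
$x'=\mass^{\{j\}}(C_i\ne C_j,\ C_i\text{ rooted})$. Sum over the sets $C$ that
contain $j$ but not $i$. By Lemma~\ref{LEM:switch}(b),
\[
x=\sum_C\mass^{\{j\}}(C_j=C)\,b_C(i),\qquad
x'=\sum_C\mass^{\{j\}}(C_j=C)\,b_C(i)^2.
\]
The coefficients sum to at most $1$, so $x^2\le x'$. Next sum over the sets $C$
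that contain $i$ but not $j$. The same lemma gives
\begin{align*}
x'&=\sum_C\mass^\emptyset(C_i=C,\ C_i\text{ rooted})\,b_C(j),\\
p(e)&=\sum_C\mass^\emptyset(C_i=C,\ C_i\text{ rooted})\,b_C(j)^2.
\end{align*}
Hence $(x')^2\le p(e)$.
\end{proof}

The numbers $p(e)$ all refer to a single probability distribution, under which
$T$ is an independent percolation once $X$ and $Y$ are given. So the argument
of~\cite{akn} applies.

\begin{lem}
\label{LEM:akn}
$\sum_{e\in E}\lambda(e)^2p(e)\le m\sqrt{10\mu\ln4m}$.
\end{lem}

\begin{proof}
Work under $\mass^\emptyset$. Let $\Gamma$ be the set of nodes of $V$ that have
a field edge in $T$. A field edge lies in $X$ with probability at most $\mu$,
because it lies in $X\cup B$ with probability at most $2\mu$ and is then in $X$
with probability at most $1/2$. The same holds for $Y$. So
$\mean\#\Gamma\le2m(2\mu+\mu^2)\le5m\mu$.

Condition on $X$, $Y$ and $B'\cap F$, which fixes $\Gamma$. For $e\in E$ put
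$y_e=\ind(e\in B')-\lambda(e)^2$. For $C\subseteq V$, let $S(C)$ be the sum of
$y_e$ over the edges of $E$ that touch $C$, and let $m(C)$ be the number of
these edges.

Starting from a fixed set of nodes, explore the clusters that meet it. At each
step reveal $y_e$ for one new edge $e$ touching a node already reached. The
partial sums form a martingale, and each increment lies in an interval of
length $1$. The final sum is $S$ of the union of the explored clusters.

Starting from $\Gamma$ shows that $\mean S(U)=0$, where $U$ is the union of the
rooted clusters. Let $R$ be the largest value of $S(C)^2/m(C)$ over all
clusters. Start from each single node, and apply the Azuma--Hoeffding
inequality after each number of steps up to $m$. This gives
$\prob(R>t)\le2nm\,e^{-2t}$, and so $\mean R\le(1+\ln 2nm)/2\le\ln4m$.

The sum of $S(C)$ over rooted clusters differs from $S(U)$ only in that edges
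joining two different rooted clusters are counted twice. Such an edge has
$y_e=-\lambda(e)^2$. Therefore
\[
\sum_{e\in E}\lambda(e)^2p(e)=-\mean\sum_{C\text{ rooted}}S(C)
\le\mean\Bigl[\sqrt R\sum_{C\text{ rooted}}\sqrt{m(C)}\Bigr]
\le\mean\sqrt{2mR\,\#\Gamma}.
\]
The last step holds because there are at most $\#\Gamma$ rooted clusters and
$\sum_Cm(C)\le2m$. By the Cauchy--Schwarz inequality the right side is at most
$(2m\cdot\ln4m\cdot5m\mu)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:static}]
Since $\lambda(e)\le\lambda(e)^{1/2}$, the last two lemmas and H\"older's
inequality give
\[
\cov_{\pi_\mu}(N_E,N_F)\le2m^{3/4}
 \Bigl(\sum_{e\in E}\lambda(e)^2p(e)\Bigr)^{1/4}\le3m(\mu\ln4m)^{1/8}.
\]
The derivative of $\pi_\mu(N_E)$ with respect to $\mu$ is this covariance
divided by $\mu(1-\mu)$. As $\mu\to0$, $\pi_\mu(N_E)$ tends to $\pi(N)$.
Integrating from $0$ gives the theorem.
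\end{proof}

\paragraph{Lowering the edge weights}
The dependence of $\Delta(\mu,\delta)$ on $\delta$ is controlled by a variance.

\begin{lem}
\label{LEM:delta}
For $0<\mu\le1/2$ and $\delta>0$,
\[
\Delta(\mu,\delta)\le4m\mu+12m\delta/\mu+48\,m(\mu\ln4m)^{1/8}.
\]
\end{lem}

\begin{proof}
Let $M=\sum_{i\in V}\deg_G(i)\sigma_i$ and
$Q=\sum_{e=\{i,j\}\in E}\kappa(e)\sigma_i\sigma_j$. By (\ref{EQN:es}),
\[
\var(N_E)\le m/4+\var(Q),\qquad
\var(N_F)\ge\Bigl(\frac\mu{1+\mu}\Bigr)^2\var(M).
\]
Both $M/2+Q$ and $M/2-Q$ are increasing in the spins. By the FKG inequality for
spins~\cite{fkg} their covariance is nonnegative, which says that
$\var(Q)\le\var(M)/4$. Lemma~\ref{LEM:root} with $f=N_F$ and $r=g$ gives
$\var(N_F)\le20m\mu$. Hence $\var(M)\le45m/\mu$ and $\var(N_E)\le12m/\mu$.

This bound holds for all weights on $E$. In particular it holds for the
distribution $\pi_\mu^s$ proportional to $e^{-sN_E}\pi_\mu$. The derivative of
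$\pi_\mu^s(N_E)$ in $s$ is minus the variance, so
$\pi_\mu(N_E)-\pi_\mu^\delta(N_E)\le12m\delta/\mu$. Theorem~\ref{THM:static},
applied to the lowered weights, bounds $\pi_\mu^\delta(N_E)-\pi^\delta(N)$.
Finally $\pi_\mu(N_F)\le4m\mu$. Adding the three bounds gives the lemma.
\end{proof}

\section{Consequences of the reduction}
\label{SEC:consequences}

The parameters $\mu$ and $\delta$ play no part in running the chain, so they
can now be chosen to give the best bound.

\begin{thm}
\label{THM:all}
For every graph with $m$ edges, all positive couplings and
$0<\epsilon\le1/2$, Glauber dynamics started at $\top$ is within total
variation distance $\epsilon$ of $\pi$ after any number of steps that is at
least
\[
c\,m^{19/10}\ln^4(2m/\epsilon).
\]
\end{thm}

\begin{proof}
Take $\mu=m^{-4/5}/2$ and $\delta=m^{-9/10}$. Lemma~\ref{LEM:delta} gives
$\Delta(\mu,\delta)\le c\,m^{9/10}(\ln4m)^{1/8}$. Now apply
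Theorem~\ref{THM:general}.
\end{proof}

The response to a field can be large only on a small set of temperatures. The
next result uses this in place of Section~\ref{SEC:static}.

\begin{thm}
\label{THM:most}
Fix a graph with $m$ edges, positive numbers $J(e)$, and $\eta\in[1/m,1]$.
There is a set $S\subseteq\mathbb R$ of Lebesgue measure at most $\eta$ with
the following property. If $\ln\beta\notin S$ and $0<\epsilon\le1/2$, then
Glauber dynamics for the couplings $\beta J(e)$, started at $\top$, is within
total variation distance $\epsilon$ of $\pi$ after any number of steps that is
at least
\[
c\,\eta^{-1/2}m^{3/2}\ln^3(2m/\epsilon).
\]
\end{thm}

\begin{proof}
Take $\mu=\delta=\frac12\sqrt{\eta/m}$, and regard everything as a function of
$b=\ln\beta$. Let
\[
\ell_e(b)=\ln\frac{\lambda(e)}{1-\lambda(e)}=\ln\frac{e^{2\beta J(e)}-1}2.
\]
With $x=2\beta J(e)$, its derivative is $\ell_e'(b)=x/(1-e^{-x})\ge1$.

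Put $\Phi(b)=-\ln\pi_\mu(N_F=0)$. Given the other edges, each field edge is
closed with probability at least $(1-\mu)/(1+\mu)\ge e^{-3\mu}$. So
$0\le\Phi\le6m\mu$. Moreover
\[
\Phi'(b)=\sum_{e\in E}\ell_e'(b)\,[\pi_\mu(\omega(e))-\pi(\omega(e))]
\ge\pi_\mu(N_E)-\pi(N),
\]
since each bracket is nonnegative. Hence the integral of
$\pi_\mu(N_E)-\pi(N)$ over $b\in\mathbb R$ is at most $6m\mu$.

Next, $\pi(N)$ is an increasing function $y(b)$ with values in $[0,m]$. Since
$\ell_e(b)-\delta\ge\ell_e(b-\delta)$, monotonicity gives
$\pi^\delta(N)\ge y(b-\delta)$. So the integral of $\pi(N)-\pi^\delta(N)$ is at
most $m\delta$.

Thus the nonnegative function $\pi_\mu(N_E)-\pi^\delta(N)$ has integral at most
$7m\mu$. Let $S$ be the set where it exceeds $7m\mu/\eta$, which has measure at
most $\eta$. Outside $S$,
\[
\Delta(\mu,\delta)\le 7m\mu/\eta+4m\mu\le6\sqrt{m/\eta}.
\]
Theorem~\ref{THM:general} completes the proof.
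\end{proof}

For running times, arithmetic operations and biased coin flips are counted at
unit cost.

\begin{thm}
\label{THM:sampler}
Consider an Ising model on $G$ with positive couplings and nonnegative fields.
A draw within total variation distance $\epsilon$ of it can be generated in
time $\widetilde O(m^{19/10})$. If $J(e)\ge\beta>0$ for every $e\in E$, it can
be generated in time $\widetilde O(m+(n/\tanh\beta)^{19/10})$.
\end{thm}

\begin{proof}
Represent the fields by an extra node, which adds at most $n$ edges. Run
Glauber dynamics from $\top$ for the number of steps in Theorem~\ref{THM:all}.
A step needs one connectivity query, at most one deletion and at most one
insertion. The data structure of Holm, de Lichtenberg and Thorup~\cite{hdt}
supports these operations in amortized time $O(\log^2n)$. At the end, give spin
$1$ to the component of the extra node and independent uniform spins to the
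other components. This proves the first claim.

For the second claim, first contract the edges of the set $E'$ in
Lemma~\ref{LEM:sparse} of the appendix, and discard loops. The Ising model on
the contracted graph is the original model conditioned on equal spins across
$E'$, so the two are within distance $\epsilon$. Including those for the
fields, the contracted graph has $O(n\ln(n/\epsilon)/\tanh\beta)$ edges. Give
its isolated nodes uniform spins and apply the first claim to the rest. Running
both stages with $\epsilon/2$ gives the result.
\end{proof}

Two questions are left open. One is whether the same bounds hold from every
starting state, since the comparison with a field only works from above. The
other is the best exponent in Theorem~\ref{THM:static}. Any improvement on
$1/8$ there would lower the exponent $19/10$ by the same argument.

\section{Appendix}

Feng, Guo and Zhang~\cite{fgz} reduce to $O(n\log(n/\epsilon))$ edges at a
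fixed temperature. The version needed here follows from two results on cuts.

The {\em strength} of an edge is the largest $k$ such that the edge lies in a
$k$-edge-connected induced subgraph. Bencz\'ur and Karger~\cite{bk} compute, in
time $\widetilde O(m)$, lower bounds $s(e)$ on the strengths with
$\sum_e1/s(e)=O(n)$. Karger and Stein~\cite{ks} show that a $k$-edge-connected
graph on at most $n$ nodes has at most $n^{2a}$ cuts of size at most $ak$, for
each positive integer $a$.

\begin{lem}
\label{LEM:sparse}
Suppose $J(e)\ge\beta$ for all $e\in E$, the fields are nonnegative, and
$0<\epsilon\le1/2$. In time $\widetilde O(m)$ one can find $E'\subseteq E$ with
$\#(E\setminus E')=O(n\ln(n/\epsilon)/\tanh\beta)$ such that, with probability
at least $1-\epsilon$, every edge of $E'$ has equal spins at its endpoints.
\end{lem}

\begin{proof}
Let $\lambda=\tanh\beta$ and $k=\lceil\lambda^{-1}\ln(2n^5/\epsilon)\rceil$,
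and put $E'=\{e:s(e)\ge k\}$. Then
$\#(E\setminus E')\le k\sum_e1/s(e)=O(kn)$.

Each edge of $E'$ lies in a maximal $k$-edge-connected induced subgraph. These
subgraphs are disjoint, so there are at most $n$ of them. Fix one. For $j\ge1$
it has at most $n^{2(j+1)}\le n^{4j}$ cuts with size in $[jk,(j+1)k)$. The
random set $B$ misses each such cut with probability at most $e^{-\lambda jk}$.
So $B$ fails to connect the subgraph with probability at most
\[
\sum_{j\ge1}\bigl(n^4e^{-\lambda k}\bigr)^j\le\epsilon/n.
\]
A random cluster draw contains $B$, and the spins are constant on its
components. A union bound finishes the proof.
\end{proof}

\end{document}
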